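\documentclass{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\credal}{\mathcal{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\uexpe}{\overline{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rad}{rad}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Near-optimal budgeted decision rules for exponentially many acts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A budgeted decision rule returns at most $k$ acts, and is judged by the regret of having discarded the others. The known algorithms for these rules compare all pairs of acts, which is impossible when the acts are label vectors, selections or networks. We treat all problems whose acts are the bases of a matroid and whose expected component rewards are known up to intervals. We give a deterministic polynomial-time rule that returns at most $k$ acts, all of them maximal, with regret within a factor $O(\log\log k)$ of the best possible. The factor does not depend on the size of the problem, and a single ranking attains it for all budgets at once. For every fixed $k$, an absolute constant factor is attainable. The rule rests on a structural theorem: the credal set can be shrunk until polynomially many acts in $k$ remain, at a cost of $O(\log\log k)$ times the optimal regret. We prove that this order is exact for shrinking intervals. Without the matroid structure, no finite factor is attainable from an optimization oracle, even for $k=3$.
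\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that a decision maker has to predict which labels apply to an instance, select a given number of projects, or choose the links of a network. Each act is assembled from components, and its reward is the sum of their uncertain rewards. When information is scarce, the expected reward of a component may be known only to lie in an interval. Maximality \cite{troffaes} then keeps every act that is not dominated. There can be exponentially many such acts, as already happens in multi-label prediction \cite{carranza}.

Nakharutai, Destercke and Troffaes \cite{ndt} propose to keep at most $k$ acts, chosen to minimize regret. They find that their maximin rule agrees with maximality much better than their minimax rule, but that computing it leads to a dominating set problem. Both of their algorithms begin with a table indexed by all pairs of acts, so their multi-label example would need a table of size $4^n$ for $n$ labels. They name structured outputs and system design as applications still to be treated. They also ask for a comparison with two other ways of meeting a budget: shrinking the model until few acts survive, in the spirit of \cite{jansen,miranda}, and taking the first $k$ acts of a ranking.

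We answer these questions together for interval models on matroids, a class that contains the three examples above. Let $\OPT_k$ be the least regret of a list of $k$ acts. Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm that returns at most $k$ maximal acts with regret
\[
O(\log\log k)\cdot\OPT_k .
\]
The algorithm works by shrinking. Contracting the intervals towards their centres can fail badly (Example~\ref{ex:centre}). However, a suitable non-uniform shrinking leaves only $k^{O(1)}$ acts, whatever the number of components, and adds only $O(\log\log k)\cdot\OPT_k$ to the regret (Theorem~\ref{thm:shrink}). No way of shrinking the intervals does better (Theorem~\ref{thm:lower}). Requiring the lists for different budgets to come from one ranking costs only a constant factor more (Corollary~\ref{cor:ranking}).

The case $k=1$ is the classical interval minimax regret problem \cite{yaman,kz2}. It is NP-hard for spanning trees \cite{aron,averbakh}, and Kasperski and Zieli\'nski \cite{kz} showed that optimizing at the midpoints gives a factor $2$ for any family of acts. For larger $k$, our criterion coincides with the setwise minimax regret of Viappiani and Boutilier \cite{vb}, and is the regret version of min-max-min optimization \cite{buchheim,crema}. Exact and heuristic methods are available for such problems \cite{vb,crema,toffano,lutz}, and approximation algorithms are known for related problems with explicitly listed options \cite{dy,agarwal}. We know of no earlier polynomial-time multiplicative guarantee for any $k\ge2$ on spanning trees or general matroids. The midpoint theorem itself has no general extension: for $k=3$, an optimization oracle alone gives no finite factor (Theorem~\ref{thm:oracle}).

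Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:uniform} and~\ref{sec:layered} analyse the two kinds of shrinking that we use, and Section~\ref{sec:rule} turns them into a decision rule. The two lower bounds are in Section~\ref{sec:limits}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries and definitions}\label{sec:prelim}

\subsection{Acts and regret}

Let $E$ be a set of $n$ components and let $A\subseteq 2^E$ be the set of acts. Component $e$ has an uncertain reward $X_e$. The reward of an act $a$ is $\sum_{e\in a}X_e$, up to a term common to all acts. Uncertainty is described by a credal set $\credal$, that is, a closed convex set of probability mass functions, with upper expectation $\uexpe$.

\begin{definition}
The credal set is an \emph{interval model} if the vectors $(\expe_p(X_e))_{e\in E}$, for $p\in\credal$, form a box $B=\prod_{e}[l_e,u_e]$.
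\end{definition}

Every sub-box of $B$ corresponds to a smaller credal set. For $x\in\mathbb{R}^E$, write
\[
x(a)\coloneqq\sum_{e\in a}x_e,\qquad h(x)\coloneqq\max_{a\in A}x(a),\qquad \reg(a,x)\coloneqq h(x)-x(a).
\]
For $D\subseteq E$, let $x^D$ be the vertex of $B$ that equals $u$ on $D$ and $l$ elsewhere. The upper expected gain from exchanging $a$ for $b$ is
\begin{equation}\label{eq:d}
d_B(a,b)\coloneqq\uexpe(b-a)=\max_{x\in B}\bigl(x(b)-x(a)\bigr)=x^b(b)-x^b(a)=u(b\setminus a)-l(a\setminus b).
\end{equation}
It satisfies the triangle inequality $d_B(a,c)\le d_B(a,b)+d_B(b,c)$. The \emph{regret} of a non-empty list $S\subseteq A$ is
\begin{equation}\label{eq:R}
R_B(S)\coloneqq\max_{b\in A}\min_{a\in S}d_B(a,b)=\max_{x\in B}\min_{a\in S}\reg(a,x).
\end{equation}
The two expressions agree because the maximizer $x^b$ in \eqref{eq:d} does not depend on $a$. In particular, the last maximum is attained at a vertex and is non-negative. Thus $R_B(S)$ is the positive part of the maximin criterion $MmL(S,A)$ of \cite{ndt}. We put
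\[
\OPT_k(B)\coloneqq\min_{1\le|S|\le k}R_B(S).
\]
Shrinking $B$ cannot increase this value.

An act $b$ is \emph{maximal} if $d_B(a,b)\ge0$ for all $a$. By \eqref{eq:d}, this holds exactly when $b$ is optimal for some $x\in B$. As in \cite{ndt}, a rule is \emph{$k$-budgeted} if it returns at most $k$ acts, and \emph{strongly consistent} if it returns only maximal acts.

\subsection{Matroids}

Except in Section~\ref{sec:oracle}, $A$ is the set of bases of a matroid with rank function $\rk$; see \cite{oxley}. Examples are the subsets of a given size and the spanning trees of a graph. The matroid is given by an independence test and the endpoints of $B$ are rational. Polynomial time means polynomial in $n$, $k$ and the bit length of the endpoints. We write $\log$ for $\log_2$ and set $\Lambda(k)\coloneqq\log\log(4k)\ge1$.

Fix an order on $E$ for breaking ties. Given $x$, sort $E$ by decreasing weight, and let $\beta(x)$ consist of the elements not spanned by their predecessors. This is the greedy base, and $x(\beta(x))=h(x)$. Define
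\[
T(B)\coloneqq\{\beta(x)\colon x\in B\}.
\]
These are the maximal acts that remain after ties are broken. We use the following standard facts.
\begin{itemize}
\item[(G1)] If $e\in\beta(x)$, $y_e\ge x_e$, and $y\le x$ outside $e$, then $e\in\beta(y)$.
\item[(G2)] If $y\ge x$ on $\beta(x)$ and $y\le x$ elsewhere, then $\beta(y)=\beta(x)$. Hence $b\in T(B)$ if and only if $b=\beta(x^b)$.
\item[(G3)] Let $a_0=\beta(l)$. Then $\beta(x^D)\subseteq a_0\cup D$ for every $D$. If $b\in T(B)$ and $D\subseteq b\setminus a_0$, then $\beta(x^D)\setminus a_0=D$, and $l_e<u_e$ for all $e\in D$.
\item[(G4)] If $x\le y$, then the value of $h$ at the vector equal to $y$ on $D$ and to $x$ elsewhere is a non-decreasing submodular function of $D$.
\end{itemize}
In (G1), the element $e$ acquires no new predecessor. In (G2), every element outside $\beta(x)$ is spanned by the members of $\beta(x)$ that precede it, and these still precede it under $y$. Fact (G3) follows from (G1) and (G2) by comparing $l$, $x^D$ and $x^b$. Fact (G4) follows from the formula
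\begin{equation}\label{eq:levels}
h(x)=t_0\rk(E)+\int_{t_0}^\infty\rk\{e\colon x_e>t\}\,dt\qquad(t_0\le\min_e x_e).
\end{equation}

\begin{lemma}\label{lem:T}
The set $T(B)$ can be listed with polynomial work per member. The maximum over $b$ in \eqref{eq:R} may be restricted to $T(B)$, and $\OPT_k(B)$ is attained by a subset of $T(B)$.
\end{lemma}
\begin{proof}
By (G1), raising one weight brings no other element into the greedy base, so it changes that base by at most one exchange. Moving from $l$ to $x^b$ one coordinate at a time shows that $T(B)$ is connected under single exchanges. We can therefore search it from $\beta(l)$, testing membership by (G2). For every act $b$, we have $d_B(\beta(x^b),b)\le0$. The other two claims follow from this and the triangle inequality.
\end{proof}

We also use duality. Replace every act by its complement, replace $x$ by $-x$, and reverse the tie-breaking order. This gives an interval model on the dual matroid. Regrets are unchanged, greedy bases are complemented, and upper and lower endpoints exchange roles.

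\begin{example}\label{ex:labels}
In multi-label prediction with Hamming utility, label $i$ has two components, ``absent'' and ``present'', and an act contains one of each pair. If $\ell_i\in\{0,1\}$ is the true label, their rewards can be taken as $0$ and $2\ell_i-1$. In the three-label example of \cite{ndt}, the intervals for ``present'' are $[-0.2,0.6]$, $[-0.6,0.2]$ and $[-0.8,0.4]$, and all eight acts are maximal. Removing $0.3$ from both ends of these intervals leaves only the predictions $[100]$ and $[101]$. This is the optimal maximin pair found in \cite{ndt}.
\end{example}

\begin{example}\label{ex:centre}
Give one label the interval $[-1,1]$, and give $t$ further labels the interval $[-t^{-2},t^{-2}]$. Then $\OPT_2(B)\le1/t$. Scaling $B$ about its centre by any positive factor leaves all $2^{t+1}$ acts. Scaling it to a point and breaking ties leaves one act, whose regret on $B$ is at least $1$.
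\end{example}

\section{Uniform shrinking}\label{sec:uniform}

Our first step removes the same small amount from every interval. To bound its cost, we show that a budget is of little use when all intervals are narrow.

\subsection{Narrow intervals}

We need an inequality of McDiarmid and Reed \cite{mr}. Let $Z\ge0$ be a function of independent variables, and let $Z_e$ be its infimum over the $e$th variable. If $Z-Z_e\le1$ for all $e$ and $\sum_e(Z-Z_e)\le2Z$, then
\[
\Pr(Z\le\expe Z-t)\le\exp\Bigl(-\frac{t^2}{2(2\expe Z+t/3)}\Bigr)\qquad(t>0).
\]
In particular,
\begin{equation}\label{eq:mr}
\Pr(Z\le\expe Z/2)\le\exp(-\expe Z/18).
\end{equation}

\begin{lemma}\label{lem:narrow}
Let $W$ be a box whose intervals have length at most $2\delta$, where $\delta>0$. If $c$ is optimal at the centre of $W$, then
\[
R_W(\{c\})\le16\max\{\OPT_k(W),\,18\delta\ln k\}.
\]
\end{lemma}
\begin{proof}
Fix an act $a$. Encode the vertices $x$ of $W$ by $\xi\in\{0,1\}^E$, where $\xi_e=1$ selects the lower endpoint if $e\in a$ and the upper endpoint if $e\notin a$. Then $F(\xi)\coloneqq\reg(a,x)$ is non-decreasing, and its maximum is $M_a\coloneqq R_W(\{a\})$. Let $\Delta_e\in[0,2\delta]$ be the decrease in $F$ when $\xi_e$ is set to zero. We claim that
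\begin{equation}\label{eq:selfbound}
\sum_e\Delta_e\le2F.
\end{equation}
Let $b=\beta(x)$. By Brualdi's exchange theorem \cite{brualdi}, there is a bijection $\pi\colon b\setminus a\to a\setminus b$ such that every $b-e+\pi(e)$ is a base. The numbers $g_e=x_e-x_{\pi(e)}$ are non-negative and sum to $F$. The advantage of $b-e+\pi(e)$ over $a$ is $F-g_e$, and depends on neither $x_e$ nor $x_{\pi(e)}$. Hence $\Delta_e\le g_e$ and $\Delta_{\pi(e)}\le g_e$. Outside the symmetric difference $a\triangle b$ we have $\Delta_e=0$. This proves \eqref{eq:selfbound}.

Let $\mu(\theta)$ be the mean of $F$ when the $\xi_e$ are independent with mean $\theta$. Differentiating gives $\theta\mu'(\theta)=\sum_e\expe\Delta_e\le2\mu(\theta)$. So $\mu(\theta)/\theta^2$ is non-increasing, and $\mu(1/2)\ge M_a/4$. Applying \eqref{eq:mr} to $Z=F/(2\delta)$, we find that a uniformly random vertex $x$ satisfies
\[
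\Pr\bigl(\reg(a,x)\le M_a/8\bigr)\le\exp\bigl(-M_a/(144\delta)\bigr).
\]

Put $M=8\max\{\OPT_k(W),18\delta\ln k\}$. If every act $a$ of an optimal list had $M_a>M$, a union bound would give a vertex at which all of them have regret above $\OPT_k(W)$. Thus $M_a\le M$ for some $a$. We finish with the midpoint argument of \cite{kz}. If $x\in W$ and $\bar x$ is its reflection in the centre, then
\[
\reg(c,x)\le\reg(c,x)+\reg(c,\bar x)\le\reg(a,x)+\reg(a,\bar x)\le2M.\qedhere
\]
\end{proof}

\subsection{Properties of the shrunken box}

For the rest of this section and the next, fix $r>0$ and put
\[
K\coloneqq\lceil\log(2k)\rceil,\qquad \delta\coloneqq\frac{r}{18K},\qquad m\coloneqq144K.
\]
Note that $m\delta=8r$. Let $B_1$ be obtained from $B$ by removing $\delta_e\coloneqq\min\{\delta,(u_e-l_e)/2\}$ from both ends of the $e$th interval.

\begin{lemma}\label{lem:uniform}
Suppose that $\OPT_k(B)\le r$. Then
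\begin{enumerate}
\item[(i)] $|a\setminus b|\le m$ for all $a,b\in T(B_1)$;
\item[(ii)] $R_B(S)\le R_{B_1}(S)+32r$ for every non-empty $S\subseteq T(B_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y^D$ for the vertices of $B_1$, and let $a_0=\beta(y^\emptyset)$.

(i) Let $b\in T(B_1)$ and $J=b\setminus a_0$. By (G3), we have $\beta(y^D)\cap J=D$ for every $D\subseteq J$, and $\delta_e=\delta$ for every $e\in J$. Obtain $z$ from $y^D$ by adding $\delta$ on $D$ and subtracting $\delta$ on $J\setminus D$. Then $z\in B$. Since $\beta(y^D)$ is optimal at $y^D$, every act $a$ satisfies
\[
\reg(a,z)\ge z(\beta(y^D))-z(a)\ge\delta\,|D\triangle(a\cap J)|.
\]
Hence $k$ Hamming balls of radius $r/\delta=18K$ cover all subsets of $J$. If $|J|\ge72K$, Hoeffding's inequality shows that each ball contains a fraction at most $e^{-|J|/8}<1/k$ of these subsets, which is impossible. So every member of $T(B_1)$ differs from $a_0$ in fewer than $72K$ of its elements. As all bases have the same size, (i) follows.

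(ii) Let $b\in A$ and $c=\beta(y^b)$. The box with centre $y^b$ and half-lengths $\delta_e$ lies in $B$ and contains $x^b$. Lemma~\ref{lem:narrow} gives $d_B(c,b)\le\reg(c,x^b)\le16r$. Choose $a\in S$ with $d_{B_1}(a,c)\le R_{B_1}(S)$. By (i),
\[
d_B(a,c)\le d_{B_1}(a,c)+2m\delta\le R_{B_1}(S)+16r.
\]
The triangle inequality completes the proof.
\end{proof}

Part (i) gives $|T(B_1)|\le(n+1)^{2m}$. This is polynomial for fixed $k$, but not when $k$ grows. The next section removes the dependence on $n$.

\section{Layered shrinking}\label{sec:layered}

The second step shrinks an interval more if its component has many substitutes. The reason is that a short list cannot anticipate which of many substitutes will turn out to be good. The optimal list therefore already pays for ignoring them.

\subsection{Definition}

Consider a box with endpoints $l,u$ and vertices $x^D$. Let $a_0=\beta(l)$ and $N=E\setminus a_0$. For $D\subseteq N$, put
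\[
f(D)\coloneqq h(x^D)-h(l).
\]
By (G4), $f$ is non-decreasing and submodular. For $\lambda\ge0$, run the greedy algorithm on $a_0\cup D$, with weights $l_e$ on $a_0$ and $u_e-\lambda$ on $D$. Let $C_\lambda(D)$ be the set of elements of $D$ that it chooses. For $D'\subseteq D\subseteq N$ we have:
\begin{itemize}
\item[(C1)] $C_\lambda(D)\cap D'\subseteq C_\lambda(D')$;
\item[(C2)] $|C_\lambda(D')|\le|C_\lambda(D)|$;
\item[(C3)] $C_{\lambda'}(D)\subseteq C_\lambda(D)$ whenever $\lambda'\ge\lambda$;
\item[(C4)] $C_0(D)=\beta(x^D)\setminus a_0$ and $f(D)=\int_0^\infty|C_\lambda(D)|\,d\lambda$.
\end{itemize}
Indeed, passing from $D$ to $D'$ only removes predecessors. This gives (C1). It also shows that every chosen element of $a_0$ stays chosen, which gives (C2) because all bases have the same size. Increasing $\lambda$ only adds predecessors to the elements of $D$, which gives (C3). The first part of (C4) follows from (G3). For the second, the weight of the greedy base is a continuous piecewise linear function of $\lambda$ with slope $-|C_\lambda(D)|$. It equals $h(x^D)$ at zero and $h(l)$ for large $\lambda$.

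Define the \emph{layers} $N_1,N_2,\dots$ by
\[
N_{>0}\coloneqq N,\qquad N_i\coloneqq C_0(N_{>i-1}),\qquad N_{>i}\coloneqq N_{>i-1}\setminus N_i.
\]
Once a layer is empty, all later ones are empty. This peeling is analogous to the forest decomposition of Nagamochi and Ibaraki \cite{ni}.

\begin{definition}\label{def:layered}
\emph{Layered shrinking} replaces each upper endpoint $u_e$ by $u_e-s_e$, where
\[
s_e\coloneqq\begin{cases}
0&\text{if }e\in a_0,\\
\min\{u_e-l_e,\ 2\delta\lfloor\log i\rfloor\}&\text{if }e\in N_i,\\
u_e-l_e&\text{otherwise.}
\end{cases}
\]
\end{definition}

\subsection{Properties of the layers}

The first part of the next lemma uses the counting identity behind the sampling lemmas of \cite{kkt,gw}.

\begin{lemma}\label{lem:sample}
Let $Y_1,\dots,Y_Q\subseteq N$ be disjoint, with $Q\ge2$. Let $X$ contain each element of their union independently with probability $1/Q$.
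\begin{enumerate}
\item[(i)] If $|C_\lambda(Y_i)|\ge\nu$ for every $i$, then $\expe|C_\lambda(X)|\ge\nu/2$.
\item[(ii)] If $\mathcal F$ is a non-empty family of sets of size at most $t$, then
\[
\expe\max_{F\in\mathcal F}|X\cap F|\le\frac{\log|\mathcal F|+t}{\log Q}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (C2), the set $C_\lambda(X\cup Y_i)$ has at least $\nu$ elements. By (C1), those in $X$ belong to $C_\lambda(X)$, and each of the others is an element $e\in Y_i$ with $e\in C_\lambda(X\cup\{e\})$. The event $e\in C_\lambda(X\cup\{e\})$ is independent of the event $e\in X$. Therefore
\[
\expe|C_\lambda(X)|=\frac1Q\sum_{i=1}^Q\sum_{e\in Y_i}\Pr\bigl(e\in C_\lambda(X\cup\{e\})\bigr)\ge\nu-\expe|C_\lambda(X)|.
\]

(ii) For each $F\in\mathcal F$, we have $\expe\,Q^{|X\cap F|}\le2^t$. Sum over $F$ and apply Jensen's inequality.
\end{proof}

Call a box \emph{reduced} if its optimal regret for budget $k$ is at most $r$, and any two of its greedy bases $a,b$ satisfy $|a\setminus b|\le m$. Under the hypothesis of Lemma~\ref{lem:uniform}, the box $B_1$ and all its sub-boxes are reduced.

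In a reduced box, every layer has at most $m$ elements, by (C4). By Lemma~\ref{lem:T}, there is an optimal list $O$ such that $|a\cap N|\le m$ for all $a\in O$. Since $x^D(a)=x^{D\cap a}(a)\le h(x^{D\cap a})$, this list has the following property:
\begin{equation}\label{eq:O}
\text{for every $D\subseteq N$, some $a\in O$ satisfies }f(D)-f(D\cap a)\le r.
\end{equation}
The list $O$ is used only in the analysis.

\begin{lemma}\label{lem:tail}
In a reduced box, the following hold.
\begin{enumerate}
\item[(i)] For every integer $Q\ge2$ and every $D\subseteq N_{>Q}$, there is a set $G\subseteq D$ with $|G|\le\lceil4m/\log Q\rceil$ and $f(D)-f(G)\le2r$.
\item[(ii)] $f(N_{>km})\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (C3), we have $C_\lambda(N_{>i-1})\subseteq N_i$. Hence (C1) and (C2) give
\begin{equation}\label{eq:layer}
C_\lambda(N_i)=C_\lambda(N_{>i-1})\qquad(i\ge1,\ \lambda\ge0).
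\end{equation}

(i) Let $\nu(\lambda)=|C_\lambda(D)|$. By \eqref{eq:layer} and (C2), we have $|C_\lambda(N_i)|\ge\nu(\lambda)$ for all $i\le Q$. Sample $X$ from the first $Q$ layers as in Lemma~\ref{lem:sample}, and choose $a\in O$ for $X$ as in \eqref{eq:O}. By (C4),
\[
r\ge\int_0^\infty\expe\bigl(|C_\lambda(X)|-|C_\lambda(X\cap a)|\bigr)\,d\lambda.
\]
The integrand is non-negative by (C2). By Lemma~\ref{lem:sample} and $\log k\le m$, it is also at least $\nu(\lambda)/2-2m/\log Q$. With $t=\lceil4m/\log Q\rceil$, we obtain
\[
\int_0^\infty\max\{\nu(\lambda)-t,\,0\}\,d\lambda\le2r.
\]
By (C3), we can order $D$ so that every $C_\lambda(D)$ is an initial segment. Let $G$ consist of the first $\min\{t,|D|\}$ elements. Then $|C_\lambda(G)|\ge\min\{t,\nu(\lambda)\}$ by (C1), and (C4) gives $f(D)-f(G)\le2r$.

(ii) The acts in $O$ together contain at most $km$ elements of $N$. Thus some layer $N_i$ with $i\le km+1$ is disjoint from all of them, and \eqref{eq:O} gives $f(N_i)\le r$. By \eqref{eq:layer} and (C4), $f(N_{>km})\le f(N_{>i-1})=f(N_i)$.
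\end{proof}

\begin{lemma}\label{lem:layered}
Let $W$ be a reduced box, and let $W'$ be obtained from it by layered shrinking. Then
\begin{enumerate}
\item[(i)] $R_W(S)\le R_{W'}(S)+O(\Lambda(k))\,r$ for every non-empty $S\subseteq A$;
\item[(ii)] there are at most $2^{O(K)}$ distinct sets $b\setminus a_0$ with $b\in T(W')$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}
\begin{proof}
Write $x^D$ and $y^D$ for the vertices of $W$ and $W'$, respectively.

(i) Let $Q_j=2^{2^j}$, and let $J$ be the least integer with $Q_J\ge km$. Then $J=O(\Lambda(k))$. Split a set $D\subseteq N$ into the parts
\[
D\cap(N_1\cup N_2),\qquad D_j=D\cap(N_{>Q_j}\setminus N_{>Q_{j+1}})\quad(0\le j<J),\qquad D\cap N_{>Q_J}.
\]
Keep the first part and discard the last. Replace each $D_j$ by the subset $G_j$ given by Lemma~\ref{lem:tail}(i) with $Q=Q_j$. Call the resulting set $G$. By submodularity, the loss caused by each change is at most the loss within that part alone. Hence
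\[
f(D)-f(G)\le(2J+1)r.
\]
The sum of the $s_e$ over the first part is at most $2m\delta=16r$. For $j<J$ we have $2^j<\log(km)\le2m$, so
\[
s(G_j)\le\lceil4m/2^j\rceil\cdot2\delta\cdot2^{j+1}\le16m\delta+4\delta\,2^j\le192r.
\]
With $\eta=(194J+17)r$, it follows that
\[
h(y^D)\ge h(y^G)\ge h(x^G)-s(G)\ge h(x^D)-\eta.
\]

Now take any $H\subseteq E$ and let $D=H\cap N$. Apply (G4) to the vectors $y^D\le x^H$ and the disjoint sets $D$ and $H\cap a_0$. Since $s$ vanishes on $a_0$, this gives
\[
h(x^H)-h(y^H)\le h(x^D)-h(y^D)\le\eta.
\]
As $x^H\ge y^H$, every act $a$ satisfies $\reg(a,x^H)\le\reg(a,y^H)+\eta$. The regret of a list is attained at a vertex, so (i) follows.

(ii) Let $G=b\setminus a_0$ with $b\in T(W')$. By (G3), the base $\beta(y^G)$ contains $G$, and no element of $G$ has a degenerate interval in $W'$. Thus every $e\in G$ lies in some layer $N_i$ and has $s_e=2\delta w_e$, where $w_e\coloneqq\lfloor\log i\rfloor$. Choose $a\in O$ for $G$ as in \eqref{eq:O}. We have
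\[
h(x^G)\ge h(y^G)+s(G),\qquad h(x^{G\cap a})\le h(y^G)+s(G\cap a).
\]
Subtracting gives $s(G\setminus a)\le r$, that is, $2w(G\setminus a)\le18K$.

At most $2^jm$ elements of the layers have $w_e=j$. The number of subsets $F$ of the union of the layers with $2w(F)\le18K$ is therefore at most
\[
2^{18K}\sum_F4^{-w(F)}=2^{18K}\prod_e(1+4^{-w_e})\le2^{18K}\exp\Bigl(m\sum_{j\ge0}2^{-j}\Bigr)=2^{18K}\exp(2m).
\]
There are at most $k2^m$ choices for $a$ and $G\cap a$. This proves (ii).
\end{proof}

\subsection{The shrinking theorem}

Starting from $B$, form $B_1$ by uniform shrinking. Apply layered shrinking to obtain $B_2$. Then apply layered shrinking to $B_2$ in the dual problem, which raises lower endpoints. Denote the result by $B[r]$. It is defined, and computable in polynomial time, for every rational $r>0$.

\begin{theorem}\label{thm:shrink}
There is an absolute constant $C$ such that, whenever $r>0$ and $r\ge\OPT_k(B)$,
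\[
|T(B[r])|\le(2k)^C,
\]
and every non-empty $S\subseteq T(B[r])$ satisfies
\[
R_B(S)\le R_{B[r]}(S)+C\Lambda(k)\,r.
\]
In particular, $R_B(T(B[r]))\le C\Lambda(k)\,r$.
\end{theorem}
\begin{proof}
The boxes $B_1$ and $B_2$ are reduced, and duality preserves this property. The regret bound follows from Lemma~\ref{lem:uniform}(ii) and two applications of Lemma~\ref{lem:layered}(i).

Let $a_0$ be the greedy base at the lower corner of $B_1$, and $a_1$ the greedy base at the upper corner of $B_2$. An act $b\in T(B[r])\subseteq T(B_2)$ is determined by the three sets
\[
b\setminus a_0,\qquad a_1\setminus b,\qquad b\cap(a_0\setminus a_1).
\]
The first has $2^{O(K)}$ possible values by Lemma~\ref{lem:layered}(ii), and so has the second by its dual. The third has at most $2^m$ possible values by Lemma~\ref{lem:uniform}(i).
\end{proof}

\section{Computing the budgeted rule}\label{sec:rule}

After shrinking, the remaining acts can be compared in pairs. Choosing $k$ of them is an instance of \emph{asymmetric $k$-center}. In that problem, we are given a non-negative distance $d$ on $t$ points that satisfies the directed triangle inequality, and we seek a set $S$ of at most $k$ points minimizing $\max_b\min_{a\in S}d(a,b)$. Panigrahy and Vishwanathan \cite{pv} give a deterministic polynomial-time algorithm with ratio $O(\log^*t)$, where $\log^*$ is the iterated logarithm, taken to be at least one. The same connection is used for Pareto sets in \cite{dy}.

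Two points need care. First, we measure distances in the shrunken box, so that the two approximation errors add. Second, we know neither $\OPT_k(B)$ nor how to evaluate $R_B$ efficiently. We therefore try several values of $r$ and test the resulting lists against one another. For non-empty $S,U\subseteq A$, put
\[
\rad_U(S)\coloneqq\max_{b\in U}\min_{a\in S}d_B(a,b).
\]
The triangle inequality gives
\begin{equation}\label{eq:test}
\rad_U(S)\le R_B(S)\le\rad_U(S)+R_B(U).
\end{equation}
In Algorithm~\ref{alg:rule}, $C'$ is the absolute constant in \eqref{eq:Sr} below.

\begin{algorithm}
\caption{Finding a list of at most $k$ maximal acts}\label{alg:rule}
\begin{algorithmic}[1]
\Require a matroid, a box $B$ scaled to have integer endpoints, a budget $k$
\State $\varepsilon\gets$ the largest power of two below $1/(C'\Lambda(k))$
\For{each power of two $r$ with $\varepsilon\le r\le2+2\sum_e(u_e-l_e)$}
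\State compute $B[r]$
\State list $T(B[r])$, abandoning this $r$ if more than $(2k)^C$ acts are found
\State $S_r\gets$ the output of \cite{pv} on $T(B[r])$, with distance $\max\{d_{B[r]}(a,b),r\}$ for $a\ne b$
\EndFor
\State $U\gets\bigcup_rS_r$
\State \Return a list $S_r$ minimizing $\rad_U(S_r)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For interval models on matroids, Algorithm~\ref{alg:rule} is a deterministic polynomial-time $k$-budgeted rule. It is strongly consistent with maximality, and its output $S$ satisfies
\[
R_B(S)\le O\bigl(\log\log(4k)\bigr)\cdot\OPT_k(B),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
The number of values of $r$ is polynomial, and each takes polynomial time by Lemma~\ref{lem:T}. Every listed act is optimal at some point of $B$, so it is maximal.

Suppose that $r\ge\OPT_k(B)$. By Theorem~\ref{thm:shrink}, this value is not abandoned. The distance used satisfies the triangle inequality, and by Lemma~\ref{lem:T} the $k$-center optimum is at most $r$. Using Lemma~\ref{lem:T} again, we get $R_{B[r]}(S_r)=O(\log^*k)\,r$. Since $\log^*k=O(\Lambda(k))$, Theorem~\ref{thm:shrink} gives an absolute constant $C'\ge1$ with
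\begin{equation}\label{eq:Sr}
R_B(S_r)\le C'\Lambda(k)\,r.
\end{equation}

All values of $R_B$ are integers, and $\OPT_k(B)\le R_B(\{\beta(l)\})\le\sum_e(u_e-l_e)$. If $\OPT_k(B)\ge1$, some tested $r$ lies between $\OPT_k(B)$ and $2\OPT_k(B)$. If $\OPT_k(B)=0$, then $r=\varepsilon$ gives regret less than one, and hence zero. In both cases, one of the lists, say $S^*$, has regret at most $2C'\Lambda(k)\OPT_k(B)$. Since $S^*\subseteq U$, inequality \eqref{eq:test} yields
\[
R_B(S)\le\rad_U(S^*)+R_B(U)\le2R_B(S^*).\qedhere
\]
\end{proof}

In two cases, uniform shrinking is enough and gives a better factor.

\begin{corollary}\label{cor:special}
Strongly consistent $k$-budgeted rules attain the following factors in polynomial time:
\begin{enumerate}
\item[(i)] $130$, on every matroid, for each fixed $k$;
\item[(ii)] $O(\log^*k)$, for the multi-label problem of Example~\ref{ex:labels}, with $k$ part of the input.
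\end{enumerate}
\end{corollary}
\begin{proof}
Use $B_1$ in place of $B[r]$ in Algorithm~\ref{alg:rule}, adjusting $\varepsilon$ and the bound on the number of acts. Consider a value $r\ge\OPT_k(B)$.

For (i), there are at most $(n+1)^{2m}$ acts in $T(B_1)$, so we can solve the $k$-center problem by exhaustive search. Lemma~\ref{lem:uniform} gives regret at most $\OPT_k(B)+32r$ if we use the distance $d_{B_1}$. Thus one list has factor $65$, and the final selection at most doubles this.

For (ii), $T(B_1)$ is a product over the labels, with one or two values for each. By Lemma~\ref{lem:uniform}(i), at most $m$ labels have two values. Hence $|T(B_1)|\le2^m=(2k)^{O(1)}$, and we apply \cite{pv} and Lemma~\ref{lem:uniform}(ii).
\end{proof}

Optimal lists for different budgets need not be nested \cite{ndt}. The standard doubling argument for incremental approximation (see \cite{lin}) shows that nearly optimal lists can be.

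\begin{corollary}\label{cor:ranking}
Given a largest budget $\bar k$, one can compute in polynomial time a ranking of at most $\bar k$ maximal acts with the following property. For every $k\le\bar k$, its first $k$ acts, or all of them if there are fewer, have regret $O(\Lambda(k))\cdot\OPT_k(B)$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:rule} for every budget up to $\bar k$, and let $U$ be the union of the outputs. Among the outputs for budgets at most $k$, let $S_k$ minimize $\rad_U$. Put $\varrho_k=\rad_U(S_k)$, which is non-negative because all acts in $U$ are maximal. Let $k_1=1$, and let $k_{i+1}$ be the first budget $k$ with $\varrho_k<\varrho_{k_i}/2$, for as long as one exists.

For the last index $i$, set $V_i=S_{k_i}$. Working backwards, obtain $V_i\subseteq V_{i+1}$ by replacing each $b\in S_{k_i}$ with an act $a\in V_{i+1}$ minimizing $d_B(a,b)$. Then $|V_i|\le k_i$, and by induction
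\[
\rad_U(V_i)\le\rad_U(V_{i+1})+\varrho_{k_i}\le2\varrho_{k_i}.
\]
Rank the acts so that every $V_i$ is an initial segment. Given $k$, take the largest $k_i\le k$. The first $k$ acts include $V_i$, and $\varrho_{k_i}\le2\varrho_k$. By \eqref{eq:test}, their regret is at most $4\varrho_k+R_B(U)$. This is at most five times the regret of the output for budget $k$.
\end{proof}

\section{Two lower bounds}\label{sec:limits}

\subsection{The cost of shrinking}

The factor $\log\log k$ in Theorem~\ref{thm:shrink} comes from adding one loss for each range of layers. We now show that this accumulation cannot be avoided by any choice of sub-box, even with unlimited computation.

\begin{theorem}\label{thm:lower}
For every $\gamma>0$ there is a constant $c_\gamma>0$ with the following property. For infinitely many $k$, there is a linear matroid and a box $B$ with $\OPT_k(B)\le1$ such that every sub-box $B'\subseteq B$ with $|T(B')|\le k^\gamma$ satisfies
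\[
R_B(T(B'))\ge c_\gamma\log\log k.
\]
This holds for every tie-breaking order.
\end{theorem}
\begin{proof}
\emph{The instance.} Fix an integer $q>\max\{1,192\gamma\}$, and let $L\ge8$ be an integer. Put $\rho_j=q^{2L-j}$ for $1\le j\le L$, with $\rho_{L+1}=0$ and $\rho=\rho_1$. For $1\le j\le L$, define
\[
Q_j=2^{q\rho^2/\rho_j},\qquad v_j=\sum_{i=j}^L\frac1{\rho_i},
\]
and set $v_{L+1}=0$ and $k=2^{6\rho^2}$. Then $\log\log k=\Theta(L\log q)$.

The components are labelled vectors in $\mathbb{R}^\rho$. The standard basis $\mathbf e_1,\dots,\mathbf e_\rho$ forms an act $a_0$. For $\rho_{j+1}<i\le\rho_j$, the vector $\mathbf e_i$ has the known reward $v_{j+1}$. The other components form classes $1,\dots,L$, and class $j$ consists of $Q_j$ groups. Give all groups distinct positive integer parameters. The group of class $j$ with parameter $\xi$ consists of the vectors
\[
\mathbf e_i+\sum_{t=1}^{\rho_{j+1}}\xi^{t-1}\mathbf e_t\qquad(\rho_{j+1}<i\le\rho_j),
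\]
each with the interval $[-L,v_j]$. Clearly $\beta(l)=a_0$.

For $D\subseteq N=E\setminus a_0$, take the members of $D$ in classes $1,\dots,j$ and project them onto the first $\rho_j$ coordinates. Let $\rk_j(D)$ be the rank of these projections. Applying \eqref{eq:levels} between $v_{j+1}$ and $v_j$ gives
\begin{equation}\label{eq:fexample}
f(D)=\sum_{j=1}^L\frac{\rk_j(D)}{\rho_j}.
\end{equation}
A whole group of class $j$ has $\rk_j$ equal to $\rho_j-\rho_{j+1}\ge\rho_j/2$. A group of an earlier class projects to a single vector. Any $\rho_j$ such vectors from distinct groups are independent, by the Vandermonde determinant.

\emph{A good list.} Given $D\subseteq N$, let $j\in\{2,\dots,L+1\}$ be the least index such that $D$ meets at least $\rho_j$ groups in classes below $j$. By minimality, $D$ meets fewer than $\rho_{j-1}$ groups in classes below $j-1$. Let $G$ contain all elements of $D$ in those groups. Add to $G$ the elements of $D$ in $\rho_j$ of the groups of class $j-1$ that $D$ meets, or in all of them if there are fewer. Then $\rk_i(G)=\rk_i(D)$ for $i<j-1$, and $\rk_i(G)=\rho_i$ for $i\ge j$. So $f(D)-f(G)\le1$, and therefore $\reg(\beta(x^G),x^D)\le1$.

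There are fewer than $2Q_i$ groups in classes $1,\dots,i$. Hence the number of ways to choose at most $\rho_{i+1}$ of them is at most $(2Q_i)^{\rho_{i+1}}\le2^{\rho+\rho^2}$. The groups selected for $G$ contain at most $2\rho^2$ elements in total. The number of possible sets $G$ is thus at most
\[
L\cdot2^{2(\rho+\rho^2)}\cdot2^{2\rho^2}\le k.
\]
This proves that $\OPT_k(B)\le1$.

\emph{Every good sub-box has many greedy bases.} Suppose that $R_B(T(B'))<L/8$. A base containing a component of weight $-L$ has regret at least $L$, because this component can be exchanged for a member of $a_0$. Considering the vertex $l$, we see that $a_0\in T(B')$. The weights on $a_0$ are fixed, so by (G2), $a_0$ is the greedy base at the lower corner of $B'$. Let $C'_0$ denote the choice function $C_0$ of the box $B'$.

Choose one group uniformly at random from each class, and let $D$ be their union. Then $f(D)\ge L/2$. Some $a\in T(B')$ has $\reg(a,x^D)<L/8$. The set $G=a\setminus a_0$ is therefore contained in $D$ and satisfies $f(G)\ge3L/8$. If $G_j$ is its part in class $j$, then $\rk_j(G)\le|G_j|+L$. As $\sum_jL/\rho_j\le1\le L/8$, equation \eqref{eq:fexample} gives
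\[
\sum_{j=1}^L\frac{|G_j|}{\rho_j}\ge\frac L4.
\]
Hence $\expe|G_j|\ge\rho_j/4$ for some $j$. Since $|G_j|\le\rho_j$, we have $|G_j|\ge\rho_j/8$ with probability at least $1/8$. By (G3), $C'_0(G_j)=G_j$. Consequently, at least $Q=Q_j/8$ different groups of class $j$ contain a set $Y$ with $|C'_0(Y)|\ge\rho_j/8$.

Apply Lemma~\ref{lem:sample} in $B'$ to $Q$ of these disjoint sets. The set $C'_0(X)$ is contained both in $X$ and in a member of $T(B')$, and all bases have size $\rho$. Therefore
\[
\frac{\rho_j}{16}\le\expe|C'_0(X)|\le\frac{\log|T(B')|+\rho}{q\rho^2/\rho_j-3}.
\]
It follows that $\log|T(B')|\ge q\rho^2/16-2\rho\ge q\rho^2/32$. In other words, $|T(B')|\ge k^{q/192}>k^\gamma$.
\end{proof}

\subsection{Acts without matroid structure}\label{sec:oracle}

The midpoint rule for $k=1$ uses one call to an oracle that returns an optimal act for a given weight vector. Such an oracle is not enough for $k=3$.

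\begin{theorem}\label{thm:oracle}
Suppose that an arbitrary family of acts on $2t+1$ components, with $t\ge2$, is accessible only through a linear optimization oracle. A randomized $3$-budgeted rule that, on every instance, attains a finite multiple of $\OPT_3(B)$ with probability at least $1/2$ needs at least $\frac12\binom{2t}{t}-3$ oracle calls.
\end{theorem}
\begin{proof}
The components in $I=\{1,\dots,2t\}$ have the interval $[-1,1]$, and component $0$ has the known reward $1-t$. The \emph{public} acts are $\emptyset$, $I$, and all sets $\{0\}\cup Y$ with $Y\subseteq I$ and $|Y|=t\pm1$. There is one more act $b=\{0\}\cup Z$, where $Z$ is a uniformly random $t$-subset of $I$.

By \eqref{eq:d}, we have $d_B(\emptyset,\{0\}\cup Y)=0$ when $|Y|=t-1$, and $d_B(I,\{0\}\cup Y)=0$ when $|Y|=t+1$. So the list $\{\emptyset,I,b\}$ has regret zero. Every public act $a$ has $d_B(a,b)\ge1$. A finite factor therefore requires returning $b$.

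Let the oracle return the first optimal public act, in a fixed order, whenever some public act is optimal. The act $b$ beats all public acts at a weight vector $x$ only if $Z=\{i\in I\colon x_i>0\}$. Fix the random choices of the rule, and run it for at most $s$ calls with answers taken from the public acts alone. Each call distinguishes at most one value of $Z$ from this run, and the output accounts for at most three more. The probability of success is thus at most $(s+3)/\binom{2t}{t}$.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

For interval models on matroids, neither the exponential number of acts nor the hardness of exact minimization prevents a nearly optimal budgeted rule. One can respect the budget exactly, return only maximal acts, and use one ranking for all budgets. Shrinking the credal set, suggested in \cite{ndt} as an alternative to regret minimization, turns out to be a way of carrying it out. If polynomially many acts in $k$ are to survive, the worst-case cost of shrinking the intervals is $\Theta(\log\log k)$ times the optimal regret.

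These results concern complexity, and we have not optimized the constants. The exponent $C$ that our proof gives exceeds one thousand. The shrinking itself needs only repeated greedy computations, and the later work depends on the actual size of $T(B[r])$, but we have not measured that size on data.

Three questions remain open. Theorem~\ref{thm:lower} applies to shrinking intervals and not to all algorithms, so a constant factor in time polynomial in both $n$ and $k$ may be possible by other means. Theorem~\ref{thm:oracle} excludes a general oracle reduction, but does not settle particular families such as paths and matchings. Finally, our proofs vary the expected component rewards separately, and we do not know whether similar guarantees hold for credal sets that couple them.

\end{document}
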